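\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{setspace}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}_M}
\newcommand{\R}{\mathcal{R}_M}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Certifying Monte Carlo error from overdispersed Markov chains: $m$ chains are worth $\log m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Parallel Markov chains are started from overdispersed values so that slow mixing will show up as disagreement between them. When $m$ chains of length $n$ agree, the reported Monte Carlo error is $\sigma/\sqrt{mn}$. We determine how much precision such runs can certify when nothing is assumed about the mixing rate. Suppose the function of interest is bounded and the target is at most $M>1$ times the starting distribution. Among confidence intervals valid for every reversible sampler, the smallest half-width attainable on a well-mixing chain is asymptotically $\sigma\log M/\sqrt{2n\log m}$, constant included, whenever this dominates an unavoidable term of order $1/m$. It is attained by a new interval built from products of batch means, whose finite-sample validity follows from reflection positivity. If reversibility is not assumed, the optimal half-width is an explicit multiple of $\sigma/\sqrt n$, however large $m$ is. We deduce the number of chains and the run length that any stopping rule needs in order to avoid premature termination. With $B$ iterations in total, chains of equal length can certify an error of order $(B\log B)^{-1/3}$ at best, whereas chains of staggered lengths certify the order $B^{-1/2}$.
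\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) is usually run without a usable bound on the mixing time. The standard precaution, due to \cite{gr}, is to run several chains from a distribution that is more dispersed than the target, and to pool them if they agree. Current hardware allows thousands of such chains \citep{nested}. We find exactly how much precision this precaution can guarantee.

Let $F$ be a target distribution on a space $\X$, let $h:\X\to[0,1]$, and let $\mu=\int h\,dF$. We run $m$ independent chains $\{X_{k,t}\}_{t\ge1}$ with an $F$-invariant kernel $K$ and starting distribution $\nu$, and record $Y_{k,t}=h(X_{k,t})$ for $t\le n$. Write
\[
\hat\mu_k=\frac1n\sum_{t=1}^nY_{k,t},\qquad \hat\mu=\frac1m\sum_{k=1}^m\hat\mu_k .
\]
If $\sqrt n(\hat\mu_k-\mu)\overset{d}{\to}N(0,\sigma^2)$, the usual confidence interval is
\begin{equation}\label{eq:usual}
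\hat\mu\pm\Phi^{-1}(1-\alpha/2)\,\frac{\hat\sigma}{\sqrt{mn}}\,,
\end{equation}
where $\Phi$ is the standard normal distribution function. Its density is denoted by $\varphi$.

There are several ways to choose $\hat\sigma$. The naive estimator of $\sigma^2$ is $n$ times the sample variance of the $\hat\mu_k$ \citep{bg}. \cite{gv}, extending \cite{aa}, propose replicated batch means (RBM), which centers the batches of all chains at $\hat\mu$. They show that under positive autocorrelation RBM is less biased than the average of the single-chain estimators, and they offer it as a safeguard against stopping a slow sampler too early. Their consistency theory, like the theory of sequential stopping \citep{gw,jones,dg}, concerns one fixed sampler in the long-run limit. It leaves open whether dispersed starts protect a user who does not know how slow the sampler is.

To pose this question, call the start \emph{$M$-overdispersed} if
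\begin{equation}\label{eq:over}
F(A)\le M\nu(A)\quad\text{for every measurable }A .
\end{equation}
For example, a Gaussian start with the correct mean and $M$ times the standard deviation of a univariate Gaussian target satisfies \eqref{eq:over}. Let $\A$ be the class of all samplers $(K,F,\nu,h)$, on any state space, that satisfy \eqref{eq:over}. Let $\R\subset\A$ consist of those for which $K$ is $F$-reversible. A closed interval $I$ computed from the array $(Y_{k,t})$ is \emph{honest} on a class if $\Pr(\mu\in I)\ge1-\alpha$ for every sampler in the class \citep{li}. We ask how short an honest interval can be when the sampler happens to mix well.

We show that, once $m$ is large enough for a term of order $1/m$ to be negligible, the optimal half-widths on $\R$ and on $\A$ are asymptotically
\begin{equation}\label{eq:widths}
w_R=\frac{\sigma\log M}{\sqrt{2n\log m}}
\qquad\text{and}\qquad
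w_A=\frac{\sigma M\varphi(z_M)}{\sqrt n},\quad z_M=\Phi^{-1}(1-1/M).
\end{equation}
Thus the effective sample size that can be certified grows like $n\log m$ if the sampler is known to be reversible, and like $n$ otherwise. The lower bounds apply to every way of processing the output. The intervals that attain them are explicit and have guaranteed coverage for finite $m$ and $n$. We then find how many chains a safe stopping rule needs and how long it must run. Finally, we show that the loss in rate comes from giving all chains the same length.

The closest earlier result is that of \cite{ba}, who treat reversible chains started exactly from the target, the case $M=1$. They construct honest intervals whose length on a well-mixing chain is of order $\max\{1/m,(mn)^{-1/2}\}\log m$, and they explain why a rare mode forces the term $1/m$. By \eqref{eq:widths}, the rate $(mn)^{-1/2}$ is lost for every $M>1$. \cite{nested} relate overdispersion to the reliability of a diagnostic for a Gaussian diffusion. Non-asymptotic error bounds for parallel chains are available when mixing or drift constants are known \citep{gp,brown24}. Limits of convergence diagnostics are studied by \cite{agt}, \cite{brown26} and \cite{smola}. We are not aware of earlier matching bounds under overdispersion.

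Our lower bound on $\R$ adapts an idea from robust statistics. \cite{lg} show that intervals for a Gaussian mean under an unknown fraction of contamination shrink only like $(\log m)^{-1/2}$ in the sample size $m$. Their upper bound uses the known tails of the uncontaminated distribution. In our problem that distribution comes from an arbitrary reversible chain and is unknown, so the upper bound needs a different argument.

Section~\ref{sec:intervals} constructs the intervals and states the main results. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:discussion} discusses the scope of the results. All proofs are in the appendix.

\section{Honest intervals}\label{sec:intervals}

Throughout, $M>1$ and $0<\alpha<1/2$ are fixed and known. Subscripts $F$ and $\nu$ on $\E$ and $\Pr$ indicate the starting distribution. By \eqref{eq:over}, every nonnegative function $G$ of the path of one chain satisfies
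\begin{equation}\label{eq:dom}
\E_FG\le M\,\E_\nu G .
\end{equation}
We specify each interval by its upper limit $U$. The lower limit is always $1-U'$, where $U'$ is the same statistic computed from the array $(1-Y_{k,t})$. The length of $I$ is $|I|$, and $[\mu\pm w]$ stands for $[\mu-w,\mu+w]$.

Two of the intervals use a pilot. For these, let $m\ge4$, call the first $m'=\lceil m/2\rceil$ chains the main chains, and let $\tilde\mu$ and $\hat\sigma^2$ be the overall mean and the naive variance estimator from the remaining chains. The pilot affects length but not coverage.

\subsection{The capped product interval}\label{sub:capped}

Let $a=2^J$ with $2\le a<n$, and let $b=\lfloor n/(a+1)\rfloor$. After discarding an initial batch, form $a$ batch means in which neighboring batches share an endpoint:
\[
\bar Y_{k,l}=\frac1b\Big(\tfrac12Y_{k,lb}+\sum_{t=lb+1}^{(l+1)b-1}Y_{k,t}+\tfrac12Y_{k,(l+1)b}\Big),\qquad l=1,\dots,a .
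\]
For $x\in[0,1]$ and $0<\lambda\le1/4$, consider the product $\prod_l\{1+\lambda(\bar Y_{k,l}-x)\}$. Such products underlie betting intervals, where one uses that their expectation at $x=\mu$ is at most one \citep{wr}. For a stationary reversible chain the expectation at $x=\mu$ is \emph{at least} one, whatever the mixing rate. This is an instance of reflection positivity \citep{fils}. By \eqref{eq:dom}, the expectation under $\nu$ is then at least $1/M$, so a smaller average over the chains is evidence that $\mu<x$.

The product is too heavy-tailed for this evidence to be usable, and simple truncation would destroy the lower bound on its expectation. We therefore truncate in stages and keep what is cut off. Fix $0<\eta<1/2$ and define caps
\[
c_j=\big(4+2^{j-J}m^{1-\eta}\big)^{1/2},\qquad j=0,\dots,J .
\]
Place the batches of chain $k$, in order, at the leaves of a complete binary tree. The leaves are at level $0$, and leaf $l$ has value $Z=1+\lambda(\bar Y_{k,l}-x)$. A node at level $j\ge1$ whose children have values $Z'$ and $Z''$ has value and overflow
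\[
Z=\min(Z'Z'',c_j),\qquad D=(Z'Z''-c_j)_+ .
\]
Let $T_k(x)$ be the value of the root plus the sum of all overflows. It is nonincreasing in $x$, and
\begin{equation}\label{eq:H}
0\le T_k(x)\le\sum_{j=1}^J2^{J-j}c_{j-1}^2\le H:=4a+Jm^{1-\eta}.
\end{equation}
Let $\bar T(x)$ be the average of $T_k(x)$ over the main chains. The \emph{capped product interval} $I_R$ has upper limit
\[
U=\sup\Big\{x\in[0,1]:\bar T(x)\ge\frac{1-\delta}{M}\Big\},\qquad
\delta=\sqrt{\frac{2MH\log(2/\alpha)}{m'}} .
\]
We take $a$ to be the largest power of two not exceeding
\begin{equation}\label{eq:a}
\min\Big\{\frac{m}{128M\log(2/\alpha)},\ m^{1/2}(n\log m)^{1/4},\ n^{2/3}\Big\},
\end{equation}
and report $[0,1]$ if this minimum is less than $2$. We take
\begin{equation}\label{eq:lambda}
\lambda=\min\Big\{\frac14,\ \frac{\sqrt{2(1-2\eta)n\log m}}{a\hat\sigma}\Big\}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:validR}. It does not even require ergodicity.

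\begin{theorem}\label{thm:validR}
For all $m\ge4$ and $n\ge1$, the interval $I_R$ is honest on $\R$.
\end{theorem}

\subsection{Other multiple chain intervals}\label{sub:other}

Three simpler intervals do not use reversibility. The \emph{tail mean interval} $I_A$ rests on the variational formula for a tail mean \citep{ru}. Let $u$ be the point of $[0,1]$ nearest to $\tilde\mu+z_M\hat\sigma/\sqrt n$, and let $\bar g$ be the average of $(\hat\mu_k-u)_+$ over the main chains. The upper limit is
\[
U=u+M\Big(\sqrt{\bar g}+\sqrt{2\log(2/\alpha)/m'}\Big)^2 .
\]
For a well-mixing sampler and large $m$, this is close to the average of the largest $m/M$ chain means.

For $0<\beta<1$, the \emph{range interval} is
\[
I_\beta(n)=\Big[(1-\beta)\min_k\hat\mu_k,\ \ \beta+(1-\beta)\max_k\hat\mu_k\Big].
\]

The \emph{staggered interval} $I_S$ uses chains of different lengths. Fix $J\ge1$. For $j=1,\dots,J$, run $m_j=\lceil3^jM\log(2^{j+1}/\alpha)\rceil$ chains of length $4^{J-j}$, and let $u_j$ be the largest chain mean in this group. With $u_{J+1}=1$, the upper limit is
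\[
U=u_1+\sum_{j=1}^J3^{-j}(u_{j+1}-u_j)_+ .
\]
A few long chains look for common small discrepancies, and many short chains look for rare large ones. A similar allocation is known in property testing as Levin's work investment strategy \citep{goldreich}.

\begin{theorem}\label{thm:validA}
The intervals $I_A$ and $I_S$ are honest on $\A$. For every sampler in $\A$,
\[
\Pr\{\mu\notin I_\beta(n)\text{ for some }n\ge1\}\le2(1-\beta/M)^m .
\]
\end{theorem}

The proof is in Appendix~\ref{app:validA}.

\subsection{Main results}\label{sub:main}

Coverage is required over a whole class, while length is evaluated at one fixed sampler. The upper bounds on length use the following assumption.

\begin{ass}\label{ass:gap}
The kernel $K$ is $F$-reversible and $\sigma^2>0$. For some $\rho<1$ and $C_0<\infty$, the norm of $K$ on the mean-zero functions in $L^2(F)$ is at most $\rho$, and $\|\nu K^t-F\|_{TV}\le C_0\rho^t$ for all $t$.
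\end{ass}

The constants $\rho$ and $C_0$ are not known to the user. The lower bounds hold at every sampler of the following favorable kind, each of which also satisfies Assumption~\ref{ass:gap}.

\begin{ass}\label{ass:finite}
The space $\X$ is finite, $K$ is irreducible, aperiodic and $F$-reversible, $h$ is not constant, and $\nu=F$.
\end{ass}

Our main theorem is proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $m,n\to\infty$ with $\log m=o(n^{1/3})$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:gap}, $|I_R|=O_P(w_R+1/m)$. If $mw_R\to\infty$, then for every $\gamma>(1-2\eta)^{-1/2}$,
\[
\Pr\big(I_R\subset[\mu\pm\gamma w_R]\big)\to1 .
\]
\item[(b)] Under Assumption~\ref{ass:finite}, any intervals $I$ that are honest on $\R$ satisfy, for every $0<\gamma<1$,
\[
\liminf\Pr\big(I\supset[\mu\pm\gamma w_R]\big)\ge1-2\alpha .
\]
Moreover, for all $m$, $n$ and $0<\beta<1$,
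\begin{equation}\label{eq:floor}
\Pr(|I|<\beta)\le2\alpha(1-\beta/M)^{-m}.
\end{equation}
\end{enumerate}
\end{theorem}

Taking $\beta$ to be a small multiple of $1/m$ in \eqref{eq:floor} shows that the order $w_R+1/m$ is optimal. Since $\eta$ is arbitrary, the constant in $w_R$ is also optimal.

\begin{remark}
The constant has a simple interpretation. By \eqref{eq:over}, a fraction $1/M$ of the chains can be regarded as stationary, but we do not know which. If their means are shifted by $d\sigma/\sqrt n$, the other chains can compensate for the shift wherever it raises the density of the chain means by a factor of less than $M$. A sample of $m$ means extends to about $\sqrt{2\log m}$ standard deviations, where the factor is about $\exp(d\sqrt{2\log m})$. Equating this to $M$ gives $w_R$.
\end{remark}

\begin{remark}
The proof of (b) constructs finite, ergodic, reversible samplers whose entire output array is within $o(1)$ in total variation of that of the given sampler, but whose mean differs by about $\gamma w_R$. Since $(mn)^{-1/2}=o(w_R)$, the coverage of \eqref{eq:usual} tends to zero along these samplers. This holds for RBM and for any other $\hat\sigma$ that is bounded in probability at the given sampler, and no diagnostic computed from the output can detect the failure.
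\end{remark}

The factor $\log m$ is due to reversibility, as the next theorem shows. Its proof is in Appendix~\ref{app:nonrev}.

\begin{theorem}\label{thm:nonrev}
Let $m,n\to\infty$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:gap}, if $m/\sqrt n\to\infty$, the endpoints of $I_A$ are $\mu\pm\{1+o_P(1)\}w_A$.
\item[(b)] Under Assumption~\ref{ass:finite}, however fast $m$ grows, any intervals $I$ that are honest on $\A$ satisfy $\liminf\Pr(I\supset[\mu\pm\gamma w_A])\ge1-2\alpha$ for every $0<\gamma<1$.
\end{enumerate}
\end{theorem}

We now turn to termination. Let $0<\epsilon<1/2$. A \emph{safe rule} consists of a stopping time $N$ for the output of the $m$ chains, and a closed interval $I$ with $|I|\le2\epsilon$ computed at time $N$. We require $\Pr(N<\infty,\ \mu\notin I)\le\alpha$ for every sampler in $\R$, and $N<\infty$ almost surely for every Harris ergodic sampler in $\R$. The last two theorems are proved in Appendices~\ref{app:stop} and~\ref{app:budget}.

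\begin{theorem}\label{thm:stop}
\begin{enumerate}
\item[(a)] A safe rule exists if $(1-2\epsilon/M)^m<\alpha/2$. None exists if $(1-2\epsilon/M)^m>2\alpha$.
\item[(b)] Let $\epsilon\to0$ with $m\epsilon\to\infty$ and $\log m=o(\epsilon^{-1/2})$, and set
\[
n^*=\frac{\sigma^2(\log M)^2}{2\epsilon^2\log m}.
\]
For every $\gamma>1$ there are safe rules such that $\Pr(N\le\gamma n^*)\to1$ for every sampler satisfying Assumption~\ref{ass:gap}. For every $0<\gamma<1$, all safe rules have $\limsup\Pr(N\le\gamma n^*)\le2\alpha$ under Assumption~\ref{ass:finite}.
\end{enumerate}
\end{theorem}

So about $M\log(1/\alpha)/(2\epsilon)$ chains are necessary and sufficient for safe termination, and further chains shorten the run only logarithmically.

\begin{theorem}\label{thm:budget}
Let the total number of iterations be at most $B$, and let $B\to\infty$.
\begin{enumerate}
\item[(a)] Under Assumption~\ok{ass:finite} there is $c>0$ such that, for any choice of $m$ and $n$ with $mn\le B$, any intervals honest on $\R$ satisfy $\liminf\Pr\{|I|\ge c(B\log B)^{-1/3}\}>0$. Under Assumption~\ref{ass:gap}, the choice $m=\lfloor(B\log B)^{1/3}\rfloor$, $n=\lfloor B/m\rfloor$ gives $|I_R|=O_P\{(B\log B)^{-1/3}\}$.
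\item[(b)] Under Assumption~\ref{ass:gap}, the staggered interval with the largest $J$ that the budget allows has $\E|I_S|=O(B^{-1/2})$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Bivariate normal Gibbs sampler}

As in \cite{gv}, consider the Gibbs sampler for a bivariate normal target, here with zero means, unit variances and correlation $\varrho$. Its first coordinate is a reversible autoregressive chain with coefficient $\varrho^2$. Let $h$ be the indicator that this coordinate is positive, and start the coordinate from $N(0,M^2)$. Then \eqref{eq:over} and Assumption~\ref{ass:gap} hold, with
\[
\sigma^2=\frac14+\frac1\pi\sum_{t\ge1}\arcsin(\varrho^{2t}).
\]
Table~\ref{tab} evaluates \eqref{eq:usual} and \eqref{eq:widths} in units of $\sigma/\sqrt n$. The entries are leading terms of the asymptotic formulas and are not finite-sample lengths.

\begin{table}[htbp]
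\centering
\begin{tabular}{|c|c|cc|cc|}
\hline
 & & \multicolumn{2}{c|}{$M=2$} & \multicolumn{2}{c|}{$M=10$}\\
$m$ & usual $95\%$ interval & $w_R$ & $w_A$ & $w_R$ & $w_A$\\
\hline
$10^2$ & 0.196 & 0.23 & 0.80 & 0.76 & 1.75\\
$10^4$ & 0.020 & 0.16 & 0.80 & 0.54 & 1.75\\
$10^6$ & 0.002 & 0.13 & 0.80 & 0.44 & 1.75\\
\hline
\end{tabular}
\caption{Half-widths in units of $\sigma/\sqrt n$.}\label{tab}
\end{table}

\subsection{A bimodal target}

The samplers behind Theorem~\ref{thm:main}(b) spend a long time in regions of negligible target mass. A weaker form of the same failure occurs without such regions. Suppose the target has two modes with weights $2/3$ and $1/3$, the start gives each mode probability $1/2$, and the chains do not change modes during the run. Then \eqref{eq:over} holds with $M=4/3$. Let the output be independent Bernoulli with mean $1/2+d$ in the first mode and $1/2-d$ in the second, so that $\mu=1/2+d/3$.

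The likelihood ratio of one chain against fair coin tosses has second moment
\[
\tfrac12\{(1+4d^2)^n+(1-4d^2)^n\}\le\cosh(4nd^2)\le\exp(8n^2d^4).
\]
If $(mn)^{-1/2}\ll d\ll m^{-1/4}n^{-1/2}$, the whole array is therefore asymptotically indistinguishable from fair coin tosses, yet \eqref{eq:usual} misses $\mu$ with probability tending to one.

\section{Discussion}\label{sec:discussion}

Overdispersed starts do give error bars that are valid without a mixing bound, but these are much wider than the ones usually reported. For a well-mixing sampler the actual error of $\hat\mu$ may well be of order $(mn)^{-1/2}$. Our results say that the output cannot establish this. On the choice between one long run \citep{geyer} and many shorter ones \citep{gr}, Theorem~\ref{thm:budget} shows that no common length is rate-optimal, while a mixture of lengths recovers the usual Monte Carlo rate.

We have assumed that $h$ is bounded and that $M$ is known and fixed. In high dimensions $M$ is typically very large, and Theorem~\ref{thm:stop}(a) then shows that overdispersion alone gives little protection. The lower bounds concern procedures that see only the output. They do not cover methods that use the target density or a coupling of the kernel \citep{joa}. Our tuning constants were chosen for the proofs, and we have not studied finite-sample lengths. The optimal width remains open when $\log M$ is comparable to $\log m$, and when $\nu\le MF$ is assumed in addition to \eqref{eq:over}.

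\appendix

\section{Preliminaries}

Write $L=\log m$. The letter $C$ denotes a finite constant that may depend on the fixed sampler and on $M$, $\alpha$ and $\eta$. We drop the index $k$ when considering a single chain, and write $S_r=\sum_{t=1}^r(Y_t-\mu)$.

We use Chernoff's bound in the following form. If $\bar\xi$ is the average of $m'$ independent copies of a variable with values in $[0,H]$ and mean at least $g$, then for $\delta>0$,
\begin{equation}\label{eq:chernoff}
\Pr\{\bar\xi<(1-\delta)g\}\le\exp\{-\delta^2m'g/(2H)\}.
\end{equation}
Under Assumption~\ref{ass:gap}, Hoeffding's inequality for Markov chains \citep[Theorem 1]{fjs} gives, for all real $s$ and all $r\ge1$,
\begin{equation}\label{eq:hoeff}
\E_Fe^{sS_r}\le\exp\Big(\frac{1+\rho}{1-\rho}\,\frac{rs^2}{8}\Big).
\end{equation}
Also, under $F$, $S_r/\sqrt r\overset{d}{\to}N(0,\sigma^2)$ and $\Var_F(S_r)/r\to\sigma^2$ \citep{kv}.

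\begin{lemma}\label{lem:tails}
Under Assumption~\ref{ass:gap}, $\Pr_\nu(|S_n|>u\sqrt n)\le Ce^{-u/C}$ for all $n\ge1$ and $u>0$. Under $\nu$, $S_n/\sqrt n$ converges to $N(0,\sigma^2)$ in distribution and in all moments. As $m,n\to\infty$, $\hat\sigma\to\sigma$ and $\sqrt n(\tilde\mu-\mu)\to0$ in probability.
\end{lemma}

\begin{proof}
The sum $S_{n+r}-S_r$ differs from $S_n$ by at most $r$, and its law under $\nu$ is within $C_0\rho^r$ of the law of $S_n$ under $F$. Taking $r=\lfloor u/2\rfloor$ and using \eqref{eq:hoeff} gives the tail bound. Taking $r=\lceil\log n\rceil$ gives convergence in distribution, and the tail bound then gives convergence of moments. The last claim follows from Chebyshev's inequality across the independent pilot chains.
\end{proof}

Let $W_r(x)=\prod_{l=1}^r\{1+\lambda(\bar Y_l-x)\}$ be the uncapped product, and let $W_r=W_r(\mu)$.

\begin{lemma}\label{lem:prod}
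Under Assumption~\ref{ass:gap}, the following hold for all large $b$, uniformly in $r\ge1$ and $0<\lambda\le1/3$:
\begin{enumerate}
\item[(i)] $\E_FW_r^q\le\exp(Cq^2r\lambda^2/b)$ for all $q>0$;
\item[(ii)] $\E_FW_r\le\exp(Cr\lambda^2/b^2)$;
\item[(iii)] $\E_FW_r^q\le\exp[\{q(q-1)\sigma^2/2+o(1)\}r\lambda^2/b]$ for $1\le q\le2$, where $o(1)$ refers to $b\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $b\sum_{l\le r}(\bar Y_l-\mu)$ is the average of two sums of $rb$ consecutive terms $Y_t-\mu$. By convexity it also satisfies \eqref{eq:hoeff}, with $rb$ in place of $r$. Together with $1+y\le e^y$, this gives (i). It also shows that $\xi=\lambda(\bar Y_1-\mu)$ satisfies $\E_F|\xi|^p\le C\lambda^pb^{-p/2}$ for $p=3,4$. Further, $\E_F\xi=0$ and $\E_F\xi^2=\{\sigma^2+o(1)\}\lambda^2/b$.

Let $1\le q\le2$ and $f=(1+\xi)^q$. Define an operator on $L^2(F)$ by
\[
(Ag)(x)=\E\{f\,g(X_{2b})\mid X_b=x\}.
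\]
By the Markov property, $\E_FW_r^q=\langle1,A^r1\rangle\le\|A\|^r$. Since $f$ is unchanged when the batch is reversed, $A$ is self-adjoint. Since $|f-1|\le7/9$, the Cauchy--Schwarz inequality gives $\|A-K^b\|\le7/9$. Hence, for large $b$, $|\langle g_0,Ag_0\rangle|\le\frac89\|g_0\|^2$ for every mean-zero $g_0$.

Put $\bar f=\E_Ff\ge1$ and $\tau=\|A1-\bar f\|$. For $g=v+g_0$ with $v$ constant,
\[
|\langle g,Ag\rangle|\le\bar fv^2+2\tau|v|\,\|g_0\|+\tfrac89\|g_0\|^2\le(\bar f+9\tau^2)v^2+\|g_0\|^2 .
\]
Thus $\|A\|\le\bar f+9\tau^2$.

Write $f=1+q\xi+V$, where $V=q(q-1)\xi^2/2+O(|\xi|^3)$. The norm bound on $K$ gives $\|\E(\xi\mid X_b)\|_2\le\lambda/\{b(1-\rho)\}$, and $\|V\|_2\le C\lambda^2/b$. Therefore $\tau\le C\lambda/b$. If $q=1$ then $\bar f=1$, which proves (ii). In general $\bar f=1+\{q(q-1)\sigma^2/2+o(1)\}\lambda^2/b$, which proves (iii).
\end{proof}

\subsection{Coverage of the capped product interval}\label{app:validR}

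\begin{proof}[Proof of Theorem~\ref{thm:validR}]
Condition on the pilot, so that $\lambda$ is fixed. Consider one stationary chain and take $x=\mu$. Let $e_j$ and $d_j$ be the expected value and the expected overflow of a node at level $j$. Then $e_0=1$.

A leaf value is unchanged when its batch is reversed in time, and the rule for combining two children is symmetric. By induction, the value of any node is a function of its path segment that is invariant under time reversal.

The segments of two sibling nodes meet at a single time $s$. Given $X_s$, the right segment read forwards and the left segment read backwards are independent, by the Markov property. By reversibility they have the same law. So for siblings at level $j-1$,
\[
\E_F(Z'Z'')=\E_F\big[\{\E(Z''\mid X_s)\}^2\big]\ge e_{j-1}^2\ge2e_{j-1}-1 .
\]
Since $Z+D=Z'Z''$, this says that $1-e_j\le2(1-e_{j-1})+d_j$. Iterating gives $1-e_J\le\sum_j2^{J-j}d_j$. There are $2^{J-j}$ nodes at level $j$, so
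\[
\E_FT(\mu)=e_J+\sum_{j=1}^J2^{J-j}d_j\ge1 .
\]
By \eqref{eq:dom}, $\E_\nu T(\mu)\ge1/M$. Then \eqref{eq:H} and \eqref{eq:chernoff} give
\[
\Pr(U<\mu)\le\Pr\{\bar T(\mu)<(1-\delta)/M\}\le\exp\{-\delta^2m'/(2MH)\}=\alpha/2 .
\]
The same argument applies to $1-h$.
\end{proof}

\subsection{Coverage of the other intervals}\label{app:validA}

\begin{proof}[Proof of Theorem~\ref{thm:validA}]
By symmetry it suffices to treat one limit of each interval.

\emph{Tail mean interval.} Condition on the pilot and let $g=\E_\nu(\hat\mu_k-u)_+$. By \eqref{eq:dom},
\[
\mu=\E_F\hat\mu_k\le u+\E_F(\hat\mu_k-u)_+\le u+Mg .
\]
Put $s=\{2\log(2/\alpha)/m'\}^{1/2}$. By \eqref{eq:chernoff}, $\bar g\ge g-s\sqrt g$ with probability at least $1-\alpha/2$. On this event $\sqrt g\le\sqrt{\bar g}+s$, so $\mu\le U$.

\emph{Staggered interval.} Let $A_j$ be the mean of a chain of length $4^{J-j}$, and define
\[
p_j(u)=\Pr\nolimits_F(A_j>u),\qquad G_j(u)=\E_F(A_j-u)_+=\int_u^\infty p_j(v)\,dv .
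\]
Let $t_j=\min\{u:p_j(u)\le3^{-j}\}$. Then $\Pr_F(A_j\ge t_j)\ge3^{-j}$, so by \eqref{eq:dom},
\[
\Pr(u_j<t_j)\le(1-3^{-j}/M)^{m_j}\le\alpha2^{-j-1}.
\]
With probability at least $1-\alpha/2$ we therefore have $p_j(u_j)\le3^{-j}$ for all $j$, and hence
\[
G_j(u_j)\le3^{-j}(u_{j+1}-u_j)_++G_j(u_{j+1}).
\]
Under $F$, for $j<J$, the variable $A_j$ is an average of four variables distributed as $A_{j+1}$. Jensen's inequality gives $G_j\le G_{j+1}$. Iterating and using $G_J(1)=0$, we obtain $\mu\le u_1+G_1(u_1)\le U$.

\emph{Range interval.} The maximal ergodic inequality \citep{krengel} states that the running averages of a nonnegative stationary sequence with mean $\mu$ ever exceed $v>0$ with probability at most $\mu/v$. Hence the event that $(1-\beta)\hat\mu_k\le\mu$ for all $n$ has probability at least $\beta$ under $F$. By \eqref{eq:dom} it has probability at least $\beta/M$ under $\nu$. The lower limit can exceed $\mu$ at some $n$ only if this event fails for all $m$ chains.
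\end{proof}

\subsection{Length of the capped product interval}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:tails} we may condition on a pilot for which $\hat\sigma=\sigma+o(1)$, with a deterministic bound on the $o(1)$ term. All estimates below are uniform over such pilots.

From \eqref{eq:a} and $L=o(n^{1/3})$ we have $a\to\infty$, $ab\sim n$ and $b/L\to\infty$. The statistics $T_k$ involve only times $t\ge b$, and $mC_0\rho^{b-1}\to0$. We may therefore assume that the main chains are stationary.

Put $\kappa=a\lambda$. By \eqref{eq:a} and \eqref{eq:lambda}, $\kappa$ is of the exact order of $\min(m,\sqrt{nL})$, and
\begin{equation}\label{eq:energy}
\frac{a\lambda^2\sigma^2}{b}=\frac{\kappa^2\sigma^2}{ab}\le\{2(1-2\eta)+o(1)\}L .
\end{equation}
Fix $y>0$ and let $x=\mu+y/\kappa$, which eventually lies in $[0,1]$. We claim that
\begin{equation}\label{eq:claim}
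\E_FT(x)\le e^{-y}+o(1).
\end{equation}

The value of each node is at most the uncapped product over its leaves. So the value and overflow of the root add up to at most $W_a(x)$. With $\lambda'=\lambda/(1-y/a)$, which is eventually at most $1/3$,
\[
1+\lambda(\bar Y_l-x)=(1-y/a)\{1+\lambda'(\bar Y_l-\mu)\}.
\]
Lemma~\ref{lem:prod}(ii) and \eqref{eq:energy} give $\E_FW_a(x)\le e^{-y}e^{CL/b}=e^{-y}+o(1)$.

It remains to show that the other overflows have total expectation $o(1)$. Consider level $1\le j<J$ and put $\ell=2^{j-J}\le1/2$. There are $1/\ell$ nodes at this level, each with $\ell a$ leaves. Since $x\ge\mu$, for every $q\ge1$ the overflow of such a node satisfies
\[
\E_FD\le\E_F(W_{\ell a}-c_j)_+\le c_j^{1-q}\,\E_FW_{\ell a}^q .
\]

If $\ell\le L^{-2}$, take $q=1+\ell^{-1/4}$. Lemma~\ref{lem:prod}(i) and \eqref{eq:energy} give $\E_FW_{\ell a}^q\le\exp(C\ell^{1/2}L)\le C$. As $c_j\ge2$, these levels contribute at most $C\sum\ell^{-1}2^{-\ell^{-1/4}}$, summed over dyadic $\ell\le L^{-2}$. This tends to zero.

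If $L^{-2}<\ell\le1/2$, take $q=1+\eta$. Now $c_j\ge e^{(1-\eta)L/2}/L$, so Lemma~\ref{lem:prod}(iii) and \eqref{eq:energy} give
\[
\E_FD\le\exp\Big[\frac{\eta L}{2}\big\{(1+\eta)(1-2\eta)-(1-\eta)\big\}+o(L)\Big]=\exp\{-\eta^3L+o(L)\}.
\]
There are at most $2L^2$ such nodes. This proves \eqref{eq:claim}.

Since $J\le\log_2m$, \eqref{eq:a} gives $\delta^2\le1/8+o(1)$, so eventually $\delta\le1/2$. By monotonicity of $\bar T$ and Markov's inequality,
\[
\Pr(U>\mu+y/\kappa)\le\Pr\{\bar T(x)\ge1/(2M)\}\le2Me^{-y}+o(1).
\]
The same bound holds for the lower limit. Hence $|I_R|=O_P(1/\kappa)=O_P(w_R+1/m)$.

Now suppose $mw_R\to\infty$, that is, $m/\sqrt{nL}\to\infty$. Then $a/\sqrt{nL}\to\infty$ and $a/m\to0$. It follows that
\[
\kappa\sim\sqrt{2(1-2\eta)nL}/\sigma,\qquad H/m\to0,\qquad\delta\to0 .
\]
Also $\Var\{\bar T(x)\}\le H\,\E_FT(x)/m'\to0$. For $y>\log M$, \eqref{eq:claim} therefore shows that $\bar T(x)<(1-\delta)/M$ with probability tending to one. On that event $U\le\mu+y/\kappa$. Since $(\log M)/\kappa\sim(1-2\eta)^{-1/2}w_R$, taking $y$ close to $\log M$ and arguing likewise for the lower limit completes the proof.
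\end{proof}

\subsection{Lower bounds for reversible samplers}\label{app:lower}

The lower bounds use the two-point argument for confidence intervals \citep{low}. The following lemma supplies the second point. It shows that the nonstationary part of an overdispersed start can produce any output at all, even for a reversible kernel.

\begin{lemma}\label{lem:mask}
Let $K'$ be a transition matrix on a finite set $\X'$ with an invariant distribution $F'$ of full support. Let $h':\X'\to[0,1]$ have mean $\mu'$, and let $P'$ be the law of $n$ consecutive stationary outputs. Let $Q$ be a finitely supported distribution on $[0,1]^n$, and set
\[
\Delta=\sum_y\{P'(y)/M-Q(y)\}_+ .
\]
Suppose that $I$ is honest on $\A$, or that $K'$ is $F'$-reversible and $I$ is honest on $\R$. Then $Q^{\otimes m}(\mu'\notin I)\le\alpha+m\Delta$.
\end{lemma}

\begin{proof}
The measure $(Q-P'/M)_+$ has mass $1-1/M+\Delta$. Let $R$ be its normalization, and put $\tilde Q=P'/M+(1-1/M)R$. Where $Q\ge P'/M$ we have $\tilde Q\le Q$, and elsewhere $\tilde Q=P'/M$. Hence $\|\tilde Q-Q\|_{TV}=\Delta$, and it suffices to prove that $\tilde Q^{\otimes m}(\mu'\notin I)\le\alpha$.

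Enlarge $\X'$ by states $(y,t)$, for $y$ in the support of $R$ and $1\le t\le n$, and set $h'(y,t)=y_t$. Fix $x_*\in\X'$ and identify every $(y,n+1)$ with $x_*$. For $0<\zeta<1$ define weights
\begin{align*}
\omega(x,x')&=F'(x)K'(x,x')+\zeta F'(x)F'(x'),&&x,x'\in\X',\\
\omega\{(y,t),(y,t+1)\}&=\omega\{(y,t+1),(y,t)\}=\zeta^{n+1-t},&&1\le t\le n,
\end{align*}
with all other weights zero. At every state $x$ the total incoming weight equals the total outgoing weight, which we call $\omega(x)$. So $K_\zeta(x,x')=\omega(x,x')/\omega(x)$ has invariant distribution $F_\zeta(x)\propto\omega(x)$. This kernel is irreducible and aperiodic, and it is reversible if $K'$ is. The start
\[
\nu_\zeta=F_\zeta/M+(1-1/M)\sum_yR(y)\,\delta_{(y,1)}
\]
is $M$-overdispersed.

As $\zeta\to0$, we have $F_\zeta\to F'$, the transitions from $\X'$ converge to those of $K'$, and the probability of moving from $(y,t)$ to $(y,t+1)$ tends to one. Thus the law of the first $n$ outputs converges to $\tilde Q$ in total variation, and the mean $\mu_\zeta$ converges to $\mu'$. Honesty gives $\tilde Q^{\otimes m}(\mu_\zeta\notin I)\le\alpha+o(1)$. Since $I$ is closed, Fatou's lemma completes the proof.
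\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $Q$ be the law of $n$ outputs of the given stationary chain. For real $s$, the matrix
\[
A_s(x,x')=e^{s\{h(x)-\mu\}/2}K(x,x')e^{s\{h(x')-\mu\}/2}
\]
is self-adjoint on $L^2(F)$. Let $e^{\Lambda(s)}$ be its Perron eigenvalue, and let $\psi_s>0$ be the corresponding eigenfunction with $\E_F\psi_s^2=1$. The eigenvalue is simple, so both are analytic in $s$. Standard perturbation theory \citep[see, e.g.,][]{lezaud} gives, as $s\to0$,
\[
\psi_s=1+O(s),\qquad\Lambda(s)=\sigma^2s^2/2+O(s^3).
\]
The kernel $K'(x,x')=e^{-\Lambda(s)}A_s(x,x')\psi_s(x')/\psi_s(x)$ is reversible for $F'=\psi_s^2F$. Differentiating $e^{\Lambda(s)}=\langle\psi_s,A_s\psi_s\rangle$ shows that the mean of $h$ under $F'$ is
\[
\mu'=\mu+\Lambda'(s)=\mu+\sigma^2s+O(s^2).
\]
The likelihood ratio of $n$ stationary states under $K'$ against $K$ telescopes to
\[
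\mathcal L_s=\exp\{sS_n-n\Lambda(s)+O(s)\},
\]
uniformly in $n$ and in the path. As $\E_F\mathcal L_s=1$, we also have $\E_Fe^{sS_n}=\exp\{n\Lambda(s)+O(s)\}$.

Fix $\gamma<\gamma'<1$ and take
\[
s=\pm\frac{\gamma'\log M}{\sigma\sqrt{2nL}},\qquad q=\frac{2L}{\gamma'^2\log M}.
\]
Then $q\to\infty$, $qs\to0$ and $\mu'-\mu\sim\pm\gamma'w_R$. Passing from states to outputs can only decrease $\Delta$. Using $(v-1)_+\le v^q$ and $\Lambda(s)\ge0$, we get
\[
\Delta\le\E_F(\mathcal L_s/M)^q\le\exp\{-q\log M+n\Lambda(qs)+O(qs)\}=\exp\{-L/\gamma'^2+o(L)\}.
\]
Hence $m\Delta\to0$. By Lemma~\ref{lem:mask}, $I$ contains both values of $\mu'$ with probability at least $1-2\alpha-o(1)$. It then eventually contains $[\mu\pm\gamma w_R]$.

For \eqref{eq:floor}, let $i\in\{0,1\}$. Add to the chain an isolated state with target mass $\beta$ and output $i$. The new chain is reversible and has mean $\mu_i=(1-\beta)\mu+\beta i$. Its output law is $P'=(1-\beta)Q+\beta Q_i$, where $Q_i$ is the point mass at $(i,\dots,i)$.

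The distribution $Q^*=(1-\beta/M)Q+(\beta/M)Q_i$ dominates $P'/M$. Lemma~\ref{lem:mask}, applied to $Q^*$ with $\Delta=0$, gives
\[
\alpha\ge(Q^*)^{\otimes m}(\mu_i\notin I)\ge(1-\beta/M)^m\,Q^{\otimes m}(\mu_i\notin I).
\]
An interval shorter than $\beta=\mu_1-\mu_0$ misses $\mu_0$ or $\mu_1$, which proves \eqref{eq:floor}.
\end{proof}

\subsection{Optimal length without reversibility}\label{app:nonrev}

\begin{proof}[Proof of Theorem~\ref{thm:nonrev}]
(a) By Lemma~\ref{lem:tails}, $\sqrt n(u-\mu)\to\sigma z_M$ in probability. The same lemma, Chebyshev's inequality and the Lipschitz continuity of the positive part give
\[
\sqrt n\,\bar g\to\sigma\int(v-z_M)_+\varphi(v)\,dv=\sigma\{\varphi(z_M)-z_M/M\}
\]
in probability. Since $\sqrt n/m'\to0$, we obtain $\sqrt n(U-\mu)\to\sigma M\varphi(z_M)$. The lower limit is treated in the same way.

(b) Let $r=n+\lceil\log n\rceil$. On $\X^r$ define the distribution
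\[
P^\circ(x_1,\dots,x_r)=\frac{K(x_1,x_2)\cdots K(x_{r-1},x_r)K(x_r,x_1)}{\operatorname{tr}K^r},
\]
which is invariant under cyclic rotation. Relative to the stationary chain, its first $n$ coordinates have density
\[
\frac{K^{r-n+1}(x_n,x_1)}{F(x_1)\operatorname{tr}K^r},
\]
and this tends to one uniformly. Since $|S_r-S_n|\le r-n$, the variable $S_r/(\sigma\sqrt n)$ is asymptotically standard normal under $P^\circ$ and has bounded second moment.

Fix $z<z_M$, and let $F'$ be $P^\circ$ conditioned on $S_r>z\sigma\sqrt n$. This event is invariant under rotation, and its probability tends to $1-\Phi(z)>1/M$. Let $\X'$ be the support of $F'$, let $K'$ rotate the coordinates by one place, and let $h'(x_1,\dots,x_r)=h(x_1)$.

Then $F'$ is invariant for $K'$, and $n$ consecutive outputs are $h(x_1),\dots,h(x_n)$. With $Q$ the output law of the given chain, we have $P'\le MQ$ for large $n$, so $\Delta=0$. By rotation invariance,
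\[
\mu'-\mu=\frac{\E_{F'}S_r}{r}\sim\frac{\sigma}{\sqrt n}\,\frac{\varphi(z)}{1-\Phi(z)} .
\]
For $z$ close to $z_M$ this eventually exceeds $\gamma w_A$. By Lemma~\ref{lem:mask}, $I$ contains $\mu'$ with probability at least $1-\alpha$, for any $m$. Repeating the construction with $-S_r$ completes the proof.
\end{proof}

\subsection{Stopping rules}\label{app:stop}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Given a safe rule, let $I^{(n)}=I$ if $N\le n$, and $I^{(n)}=[0,1]$ otherwise. This interval uses only $n$ iterations of each chain and is honest on $\R$.

(a) If $(1-2\epsilon/M)^m<\alpha/2$, choose $\beta<2\epsilon$ with $2(1-\beta/M)^m\le\alpha$. Stop when $|I_\beta(n)|\le2\epsilon$, and report $I_\beta(n)$. Theorem~\ref{thm:validA} bounds the error probability. For a Harris ergodic sampler $|I_\beta(n)|\to\beta$ almost surely, so the rule terminates.

If $(1-2\epsilon/M)^m>2\alpha$, choose $\beta\in(2\epsilon,1)$ with $(1-\beta/M)^m>2\alpha$. For any sampler satisfying Assumption~\ref{ass:finite}, \eqref{eq:floor} applied to $I^{(n)}$ gives
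\[
\Pr(N\le n)\le2\alpha(1-\beta/M)^{-m}<1\quad\text{for all }n .
\]
This contradicts almost sure termination.

(b) For $n$ of the exact order $1/(\epsilon^2L)$, the hypotheses give $L=o(n^{1/3})$ and $mw_R\to\infty$. If $\gamma<1$ and $n=\lfloor\gamma n^*\rfloor$, then $w_R\ge\epsilon/\sqrt\gamma$. Theorem~\ref{thm:main}(b) applied to $I^{(n)}$ gives the lower bound.

For $\gamma>1$, put $g=\sqrt\gamma$ and choose $\eta$ with $(1-2\eta)^{-1}<g$. For each integer $i$ with $n_i=\lfloor g^i/(\epsilon^2L)\rfloor\ge1$, compute $I_R$ at time $n_i$ with error probability $\alpha2^{-|i|}/6$. Also run the rule from (a) with error probability $\alpha/2$, which is eventually possible because $m\epsilon\to\infty$. Stop when one of these intervals first has length at most $2\epsilon$, and report it. This rule is safe by a union bound.

For the given sampler let $v=\sigma^2(\log M)^2/2$, and take the integer $i$ with $gv<g^i\le g^2v$. It does not depend on $\epsilon$. We have $n_i\le\gamma n^*$, and at time $n_i$ we eventually have $\sqrt g\,w_R\le\epsilon$. Theorem~\ref{thm:main}(a) now gives $\Pr(N\le n_i)\to1$.
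\end{proof}

\subsection{Equal and staggered lengths}\label{app:budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
(a) Let $m_0=(B\log B)^{1/3}$ and $n_0=\lceil B/m_0\rceil$. By passing to subsequences, we may assume that $m\le m_0$ throughout or that $m>m_0$ throughout.

If $m\le m_0$, then \eqref{eq:floor} with $\beta=c/m_0$ gives $\Pr(|I|<c/m_0)\le2\alpha/(1-c/M)$. This is less than one for small $c$.

If $m>m_0$, then $n\le n_0$ and $m\le B$. We may regard $I$ as an honest interval based on $B$ chains of length $n_0$ that ignores part of its data. For those dimensions $w_R$ is of the exact order $(n_0\log B)^{-1/2}\sim1/m_0$, and Theorem~\ref{thm:main}(b) applies.

The claim about $I_R$ follows directly from Theorem~\ref{thm:main}(a).

(b) The staggered design uses $\sum_jm_j4^{J-j}\le C4^J$ iterations, so the largest admissible $J$ has $2^{-J}\le CB^{-1/2}$. Lemma~\ref{lem:tails} and a union bound give
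\[
\E|u_j-\mu|\le C\,2^{j-J}\log(m_j+1)\le Cj\,2^{j-J},\qquad j\le J .
\]
The final bound holds trivially for $j=J+1$ as well. Hence
\[
\E|U-\mu|\le C\,2^{-J}\sum_{j\ge1}j\,(2/3)^j=O(B^{-1/2}),
\]
and the same holds for the lower limit.
\end{proof}

\singlespacing
\end{document}
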